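# Limit Laws for Cross-Validated Local Linear Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothing parameters for local linear regression with mixed data are commonly chosen by least squares cross-validation. We study how fast they approach the minimizers of the finite-sample risk, and we find their limit laws. We assume $q\ge1$ nonlinear continuous regressors supported on a box, a smooth kernel, and nondegeneracy and identification conditions on the bias. For every $q$, the relative error of the bandwidths is $O_p(n^{-q/(2q+8)})$, the error of the categorical parameters is $O_p(n^{-1/2})$, and the excess risk is $O_p(n^{-1})$. The limit is normal when the optimal categorical parameters are positive. The rate stated by Li and Racine (2004), which refers to the first-order optimal bandwidths, can fail for every $q\ge3$. We then admit linear regressors and irrelevant categorical regressors, under independence conditions and with an error variance free of both. Each independent irrelevant categorical regressor is removed exactly with limiting probability $1/2$. A single linear regressor receives an infinite bandwidth with limiting probability $1/2$ if $q=1$, between $1/2$ and $1$ if $q=2$, and $1$ if $q\ge3$.

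**Key words and phrases:** Bandwidth selection, boundary effects, irrelevant regressors, mixed data, partially linear model.

## 1. Introduction

The basic theory of cross-validation (CV) for local linear regression with continuous and categorical regressors is due to Li and Racine (2004). With $q$ continuous regressors, their main theorem compares the CV choices with the minimizers of the leading term of the risk. It states a relative error $O_p(n^{-\min(q/2,2)/(q+4)})$ for the bandwidths and an error $O_p(n^{-\min(1/2,4/(q+4))})$ for the categorical parameters. It gives no limit law for either. It also excludes linear and irrelevant regressors, which are examined only by simulation.

In this paper we measure CV against the minimizer of the finite-sample risk. The two rates become $n^{-q/(2q+8)}$ and $n^{-1/2}$ in every dimension, which are faster than those above when $q>4$. We obtain a normal limit when the optimal categorical parameters are positive. The change of benchmark is necessary: the boundary of the support displaces the first-order benchmark, and the earlier statement fails for $q\ge3$. We then find the limit laws of the parameters attached to linear and irrelevant regressors, under the independence conditions of Section 3. These laws have atoms at complete smoothing, and for linear regressors they change form at $q=2$.

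For one regressor, Härdle, Hall and Marron (1988) found the $n^{-1/10}$ limit law and the $n^{-1}$ excess error of CV. Their analysis suggests our exponent for general $q$, and we borrow their expansion of the derivative of the criterion. Xia and Li (2002) treat univariate local polynomials, and Racine and Li (2004) treat the local constant estimator with one parameter for each data type. Hall, Li and Racine (2007) show that local constant CV sends the parameters of independent irrelevant regressors to their upper extremes in probability. With categorical regressors only, Ouyang, Li and Racine (2009) show that irrelevant ones are smoothed out with high probability. Miller and Hall (2010) enlarge bandwidths by a separate selection step, and Moriyama (2026) studies the risk of kernel estimators with diverging bandwidths. To our knowledge, the multivariate local linear limit laws and the exact removal probabilities below are new.

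## 2. Cross-Validation and the Local Linear Estimator: The Nonlinear Case

Consider the model $Y_i=g(X_i)+\varepsilon_i$, $i=1,\dots,n$, where $X=(X^c,X^d)$ has a continuous and a categorical part. For a kernel $w(y)=\phi(y^2)$, put
$$K(x,x')=\prod_s\phi\{(x_s^c-x_s'^c)^2/h_s^2\}\prod_s\lambda_s^{\mathbf 1(x_s^d\ne x_s'^d)}.$$
The estimator $\hat g(x)$ is the intercept in the regression of $Y_j$ on $X_j^c-x^c$ with weights $K(x,X_j)$, and $\hat g_{-i}$ omits observation $i$. We choose $(\hat h,\hat\lambda)$ to minimize
$$CV(h,\lambda)=n^{-1}\sum_i\{Y_i-\hat g_{-i}(X_i)\}^2$$
over
$$\Lambda_n=\Big\{(h,\lambda):h_s\in(0,\infty],\ \lambda_s\in[0,1],\ n\prod_s\min(h_s,1)\ge(\log n)^2\Big\}.$$
No observations are trimmed. Define
$$\rho_n=n^{-1}\sum_iE[\{\hat g_{-i}(X_i)-g(X_i)\}^2\mid X_1,\dots,X_n],\qquad R_n=E\min(\rho_n,1).$$
We set $CV=\rho_n=\infty$ if some fit is not unique. The cap in $R_n$ guards against nearly singular designs. Our benchmark $(h^*,\lambda^*)$ is any point of $\Lambda_n$ at which $R_n$ is within $n^{-10}$ of its infimum.

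In this section $X=(Z,C)$ and $g=m(Z,C)$. Here $Z\in[0,1]^q$ with $q\ge1$, and $C$ has $r\ge0$ components, each with finitely many, and at least two, values. Let $f(z,c)$ be the density of $(Z,C)$, let $m_{ss}=\partial^2m/\partial z_s^2$, and put
$$\Delta_s(z,c)=\sum_{c'}\{m(z,c')-m(z,c)\}f(z,c')/f(z,c),$$
where $c'$ runs over the vectors that differ from $c$ in component $s$ alone. We use the following assumptions.

**(A1)** The data are i.i.d., $E(\varepsilon|X)=0$, $E(\varepsilon^2|X)=\sigma^2(Z,C)$, and $E(\varepsilon^4|X)$ is bounded. For each $c$, the functions $f$ and $\sigma^2$ are positive and $C^1$ on $[0,1]^q$, and $m$ is $C^3$ there.

**(A2)** $w$ is a density, $\phi$ is nonincreasing and $C^3$ on $[0,\infty)$, and $\phi'(0)<0$. For some $A$, $|\phi^{(j)}(y^2)|\le Ae^{-|y|/A}$ for $0\le j\le3$.

**(A3)** The $\Delta_s$ are linearly independent, and no nontrivial nonnegative combination of $m_{11},\dots,m_{qq},\Delta_1,\dots,\Delta_r$ vanishes identically.

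**(A4)** Let $\bar B(x)$ be the bias of the population version of the fit at $x$, and let $\eta^+=\max(h_1,\dots,h_q,\lambda_1,\dots,\lambda_r)$. One of the following holds.

(i) For each $\eta_0>0$, $E\bar B(X)^2$ is bounded away from zero on $\{\eta^+\ge\eta_0\}$.

(ii) $\Lambda_n$ is further restricted by $\eta^+\le\eta_n$, where $\eta_n\to0$ and $n^{1/(q+4)}\eta_n\to\infty$.

The Gaussian kernel satisfies (A2). Conditions like (A3), which make the first-order optimum unique, were studied by Li and Zhou (2005). Condition (A4)(i) parallels the identification condition of Hall, Li and Racine (2007), while (A4)(ii) is a shrinking search set as in Li and Racine (2004). We need fewer derivatives of $f$, $\sigma^2$ and $m$ than the latter paper. We ask more of the support, the kernel, the fourth moment and the smallest bandwidths.

Write $\delta=n^{-1/(q+4)}$, $h_s=a_s\delta$ and $\lambda_s=b_s\delta^2$. With $\kappa=\int w^2$ and $\kappa_2=\int y^2w(y)dy$, the leading bias and risk are $\delta^2\mathcal B$ and $\delta^4\chi$, where
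$$\mathcal B=\frac{\kappa_2}2\sum_{s=1}^qa_s^2m_{ss}+\sum_{s=1}^rb_s\Delta_s,\qquad\chi=E\mathcal B^2+\frac{\kappa^q}{a_1\cdots a_q}\sum_c\int\sigma^2dz.\tag{2.1}$$
The function $\chi$ has a unique minimizer $(a^0,b^0)$ on $a>0$, $b\ge0$. Let $J_0$ be its Hessian there, and let $h^0=a^0\delta$. Put $W_a(y)=\prod_sa_s^{-1}w(y_s/a_s)$, $G_a=W_a*W_a-2W_a$, and
$$\Sigma_a=2\Big(\sum_c\int\sigma^4dz\Big)\int\nabla_aG_a\,\nabla_aG_a^\top dy\quad\text{at }a=a^0.\tag{2.2}$$

**Theorem 2.1.** *Under (A1)–(A4), for each $s$,*
$$\frac{\hat h_s}{h_s^*}-1=O_p(n^{-q/(2q+8)}),\qquad\hat\lambda_s-\lambda_s^*=O_p(n^{-1/2}),\qquad R_n(\hat h,\hat\lambda)-\inf_{\Lambda_n}R_n=O_p(n^{-1}).$$
*If $r=0$, or if every $b_s^0>0$, then*
$$\delta^{-q/2}(\hat a-a^*,\hat b-b^*)\to N\big(0,\,J_0^{-1}\mathrm{diag}(\Sigma_a,0)J_0^{-1}\big)\quad\text{in distribution}.$$
*The limiting covariance of $\hat a$ is then positive definite, so the bandwidth rate is exact.*

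The next result shows what happens when $h^0$ is the benchmark.

**Theorem 2.2.** *(i) Under (A1)–(A4), $(a^*,b^*)-(a^0,b^0)=O(\delta)$. Hence $\hat h_s/h_s^0-1=O_p(n^{-\min(q/2,1)/(q+4)})$.*

*(ii) Let $q\ge3$ and $r=0$, and assume (A2) and (A4)(ii). Let $Z$ be uniform, let $\varepsilon$ be independent standard normal, and let $m(z)=\sum_s\psi(z_s)$, where $\psi\ne0$ is $C^\infty$ with compact support in $(0,1)$. Then $n^{1/(q+4)}(\hat h_s/h_s^0-1)$ converges in probability to a positive constant.*

With the Gaussian kernel and $\eta_n=1/\log n$, the model in (ii) meets the assumptions of Theorem 2.1 of Li and Racine (2004). Their rate therefore holds in our setting for $q\le2$, but it is not valid in general for any $q\ge3$. The cause is the larger variance of the fit near the boundary.

## 3. Local Linear Cross-Validation with Linear and Irrelevant Regressors

Now let $X=(Z,C,V,D)$, with $V\in[0,1]^p$ continuous and $D$ categorical with $k$ components, and let
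$$g(X)=m(Z,C)+\beta^\top V.$$
Zero entries of $\beta$ are allowed. The estimator and the criterion treat all regressors of a given data type alike. Under (A4)(i), the user need not know which are linear or irrelevant. We read (A1) and (A4) with this $X$, keeping $\eta^+$ as the largest parameter of $(Z,C)$, and we add one condition.

**(B1)** $D$ is independent of $(Z,C,V)$. Each component of $D$ has finitely many, and at least two, values, and every cell has positive probability. Given $Z$, the vector $V$ is independent of $C$ and has a density $f(v|z)$ that is positive and $C^1$ on $[0,1]^{q+p}$.

Thus $V$ may depend on $Z$. Put $t_s=h_{q+s}^{-2}$ and $\ell_s=1-\lambda_{r+s}$. Then $t_s=0$ means an infinite bandwidth, and $\ell_s=0$ means that $D_s$ is removed. Let $\tau=(t,\ell)$ and $\theta=(a,b,\tau)$, and let $\Theta$ be the set where $a>0$, $b\ge0$, $t\ge0$ and $\ell\in[0,1]^k$.

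Let $P_z$ be the law of $U=(V,D)$ given $Z=z$. Under $P_z$, the population local linear fit in $U$ is an integral operator on $L^2(P_z)$. We denote its kernel by $T_\tau(u,u')$, suppressing $z$, and its Hilbert–Schmidt norm by $\|T_\tau\|$. In particular, $T_0$ is the orthogonal projection onto affine functions of $v$. Define
$$\chi(\theta)=E\mathcal B^2+\frac{\kappa^q}{a_1\cdots a_q}\sum_c\int\sigma^2\|T_\tau\|^2dz.$$
At $\tau=0$ this is (2.1) with the variance term multiplied by $1+p$. From now on $(a^0,b^0)$ and $J_0$ refer to that function. Lemma B.1 shows that $\theta^0=(a^0,b^0,0)$ minimizes $\chi$, with Hessian $J=\mathrm{diag}(J_0,J_t,J_\ell)$.

To describe the noise, put
$$L=2\mathcal B(z,c)\{(T_\tau^*1)(u)-1\},$$
$$\mathcal Q=(W_a*W_a)(y)(T_\tau^*T_\tau)(u,u')-W_a(y)\{T_\tau(u,u')+T_\tau(u',u)\},$$
$$\Sigma=E(\sigma^2\nabla L\nabla L^\top)+2\sum_c\int\sigma^4\iiint\nabla\mathcal Q\,\nabla\mathcal Q^\top\,dy\,P_z(du)P_z(du')\,dz,$$
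with gradients taken in $\theta$ at $\theta^0$. Let $\xi\sim N(0,\Sigma)$, with blocks $\xi_t$ and $\xi_\ell$ of covariances $\Sigma_t$ and $\Sigma_\ell$. The boundary contributes the drift
$$\zeta_s=\frac{4\phi_1\Psi\kappa^{q-1}}{a_1^0\cdots a_q^0}\sum_{j=1}^qa_j^0\sum_c\int_{\{z_j=0\}\cup\{z_j=1\}}\sigma^2\,\mathrm{Var}(V_s|Z=z)\,dz>0.\tag{3.1}$$
Here $\phi_1=-\phi'(0)/\phi(0)$, and $\Psi>0$ is a constant of the kernel, given in Lemma B.4. Finally, let
$$\Pi(A,x)=\arg\min_{y\ge0}\{y^\top Ay/2+x^\top y\}.$$
Limits of this form are familiar for parameters on a boundary; see Chernoff (1954) and Andrews (1999).

**Theorem 3.1.** *Assume (A1)–(A4) and (B1).*

*(i) Theorems 2.1 and 2.2(i) hold for the parameters of $(Z,C)$, with $\Sigma_a$ multiplied by $1+p$. Also $\hat\tau=O_p(\delta^{q/2})$.*

*(ii) $\delta^{-q/2}\hat\ell\to\Pi(J_\ell,\xi_\ell)$ in distribution. If the components of $D$ are independent, the events $\{\hat\lambda_{r+s}=1\}$ are asymptotically independent, and each has limiting probability $1/2$.*

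*(iii) In distribution, $\delta^{-1/2}\hat t\to\Pi(J_t,\xi_t)$ if $q=1$, and $\delta^{-1}\hat t\to\Pi(J_t,\xi_t+\zeta)$ if $q=2$. If $q\ge3$, then $P(\hat t=0)\to1$. For $p=1$, with $\Phi$ the standard normal distribution function,*
$$P(\hat h_{q+1}=\infty)\to\begin{cases}1/2,&q=1,\\ \Phi(\zeta/\Sigma_t^{1/2})\in(1/2,1),&q=2,\\ 1,&q\ge3.\end{cases}$$

Part (iii) reflects a competition between a drift of order $\delta$ and noise of order $\delta^{q/2}$. In part (ii) an exact identity cancels the drift. The estimator itself converges at the $q$-dimensional rate.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, for fixed $x=(z,c,u)$ with $z\in(0,1)^q$,*
$$\sqrt{n\hat h_1\cdots\hat h_q}\Big\{\hat g(x)-g(x)-\frac{\kappa_2}2\sum_{s=1}^q\hat h_s^2m_{ss}-\sum_{s=1}^r\hat\lambda_s\Delta_s\Big\}\to N\Big(0,\frac{\kappa^q\sigma^2(z,c)T_0(u,u)}{f(z,c)}\Big)$$
*in distribution.*

## 4. Concluding Remarks

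Under our conditions, CV loses only $O_p(n^{-1})$ in risk, whatever the dimension. An infinite bandwidth identifies a linear regressor with probability tending to one when $q\ge3$. By contrast, $k$ independent irrelevant categorical regressors are all removed exactly with limiting probability only $2^{-k}$. These statements are asymptotic, and the ratio $\delta^{1-q/2}$ of drift to noise grows slowly. We have not treated curved supports, the case $q=0$, or coefficients $\beta$ that vary with $Z$.

## A. Proofs of the Theorems

We work in the model of Section 3; Section 2 is the case $p=k=0$. The symbols $\lesssim$ and $\asymp$ hide constants free of $n$, and $c_0,c_1,c_2$ are small positive constants. Put $\bar h_s=\min(h_s,1)$ and
$$H=\prod_{s\le q+p}\bar h_s,\qquad N=nH,\qquad\eta=\sum_{s\le q}\bar h_s^2+\sum_{s\le r}\lambda_s,\qquad\omega=\eta^2+N^{-1}.$$
Since $\eta\ge H^{2/q}$, we have $\omega\ge\delta^4$.

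Write $\hat g_{-i}(X_i)=\sum_jS_{ij}Y_j$ with $S_{ii}=0$. Let $B_i=\sum_jS_{ij}g(X_j)-g(X_i)$ and $Q=S^\top S-S-S^\top$. Expanding the square gives
$$CV=n^{-1}\varepsilon^\top\varepsilon+\rho_n+n^{-1}\mathcal N,\qquad\mathcal N=2B^\top(S-I)\varepsilon+\varepsilon^\top Q\varepsilon-E(\varepsilon^\top Q\varepsilon|X_1,\dots,X_n).\tag{A.1}$$

Let $\Theta_1\subset\Theta$ be a compact box that is a relative neighbourhood of $\theta^0$. Lemma B.2 constructs events $\mathcal G_n$, determined by the regressors, with $P(\mathcal G_n^c)\le n^{-10}$. We work on $\mathcal G_n$, where $CV$ is continuous in $(h^{-2},\lambda)$ and attains its minimum. Put $\tilde R_n=\delta^{-4}E(\rho_n\mathbf 1_{\mathcal G_n})$.

Lemmas B.3 to B.6 establish four facts. First, with constants that do not depend on $\Theta_1$,
$$\rho_n\asymp\omega\ \text{ uniformly on }\Lambda_n,\qquad\sup_{\Lambda_n}|\mathcal N|/(n\omega)=o_p(1).\tag{A.2}$$
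Second, there is a $C^2$ function $\chi_1$ with $\nabla_t\chi_1(\theta^0)=\zeta$ such that, uniformly on $\Theta_1$,
$$\|\tilde R_n-\chi\|_{C^2}\to0,\qquad\nabla\tilde R_n=\nabla\chi+\delta\nabla\chi_1+o(\delta).\tag{A.3}$$
Third,
$$\nabla_\ell\tilde R_n=O(n^{-10})\quad\text{uniformly on }\Theta_1\cap\{\ell=0\}.\tag{A.4}$$
Fourth, $\mathcal C_n=\delta^{-4}(CV-n^{-1}\varepsilon^\top\varepsilon)$ satisfies
$$\mathcal C_n=\tilde R_n+\delta^{q/2}\mathcal Z_n,\qquad\|\mathcal Z_n\|_{C^2(\Theta_1)}=O_p(1),\qquad\xi_n:=\nabla\mathcal Z_n(\theta^0)\to\xi\ \text{in distribution}.\tag{A.5}$$

**Proof of Theorems 2.1, 2.2(i) and 3.1.** Compare $\hat\theta$ and $\theta^*$ with $\theta^0$ in (A.2). This shows that $\omega\lesssim\delta^4$ at $\theta^*$, and also at $\hat\theta$ with probability tending to one. Then $\eta\lesssim\delta^2$ and $H\gtrsim\delta^q$, so both points lie in a sufficiently large fixed $\Theta_1$. There $\delta^{-4}R_n=\tilde R_n+O(n^{-9})$. By (A.3), (A.5) and Lemma B.1, $\theta^*\to\theta^0$ and $\hat\theta\to\theta^0$ in probability.

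Let $\theta^\circ$ minimize $\tilde R_n$ over $\Theta_1\cap\{\tau=0\}$. Then $\theta^\circ\to\theta^0$. Adding the first-order inequalities for $\theta^\circ$ and $\theta^0$ gives
$$\{\nabla\tilde R_n(\theta^\circ)-\nabla\chi(\theta^0)\}^\top(\theta^\circ-\theta^0)\le0.$$
Since $J$ is positive definite, (A.3) yields $\theta^\circ-\theta^0=O(\delta)$. As $\nabla_\tau\chi=0$ on $\{\tau=0\}$, we also have
$$\nabla_t\tilde R_n(\theta^\circ)=\delta\zeta+o(\delta),\qquad\nabla_\ell\tilde R_n(\theta^\circ)=O(n^{-10}).\tag{A.6}$$
Because $\zeta>0$ and $t\ge0$, it follows that on a fixed relative neighbourhood of $\theta^0$,
$$\tilde R_n(\theta)-\tilde R_n(\theta^\circ)\ge c_0|\theta-\theta^\circ|^2-O(n^{-10}).\tag{A.7}$$
Thus $\theta^*-\theta^\circ=O(n^{-4})$.

From $\mathcal C_n(\hat\theta)\le\mathcal C_n(\theta^\circ)$ and (A.5),
$$\tilde R_n(\hat\theta)-\tilde R_n(\theta^\circ)\le O_p(\delta^{q/2})|\hat\theta-\theta^\circ|.$$
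With (A.7), this gives $\hat\theta-\theta^\circ=O_p(\delta^{q/2})$ and $\tilde R_n(\hat\theta)-\tilde R_n(\theta^\circ)=O_p(\delta^q)$. All the asserted rates follow, since $\delta^{q+4}=n^{-1}$.

Put $y_n=\delta^{-q/2}(\hat\theta-\theta^\circ)$ and $g_n=\delta^{-q/2}\nabla\mathcal C_n(\hat\theta)$. Taylor expansion gives
$$g_n=\delta^{-q/2}\nabla\tilde R_n(\theta^\circ)+Jy_n+\xi_n+o_p(1).\tag{A.8}$$
As $J$ is block diagonal, the three blocks can be solved separately.

If $r=0$ or $b^0>0$, both gradients in (A.8) vanish in the $(a,b)$ block with probability tending to one. This gives the normal limit. The covariance of the $a$ part is $(J_0^{-1})_{aa}(1+p)\Sigma_a(J_0^{-1})_{aa}$, which is positive definite by Lemma B.1.

In each $\tau$ coordinate, optimality gives $y_{n,s}\ge0$, $g_{n,s}\ge0$ and $y_{n,s}g_{n,s}=0$. These are the conditions that characterize the continuous map $\Pi$. By (A.6),
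$$y_{n,\ell}=\Pi(J_\ell,\xi_{n,\ell}+o_p(1)),\qquad y_{n,t}=\Pi\big(J_t,\xi_{n,t}+\delta^{1-q/2}\{\zeta+o(1)\}+o_p(1)\big).$$
This proves the stated limits in distribution. If $q\ge3$, every $t$ coordinate of $g_n$ tends to $+\infty$, which forces $\hat t=0$.

It remains to find the atoms. In the cases stated, the relevant blocks of $J$ and $\Sigma$ are diagonal. The pairs $(y_{n,s},g_{n,s})$ then converge jointly to $((-x_s)_+/J_{ss},(x_s)_+)$, where the $x_s$ are independent nondegenerate normal variables. Their mean is zero, except that it is $\zeta$ for the $t$ coordinate when $q=2$. Almost surely exactly one member of each limiting pair is positive. Since $y_{n,s}g_{n,s}=0$, the indicators $\mathbf 1(y_{n,s}=0)$ converge jointly in distribution to $\mathbf 1(x_s>0)$. ∎

**Proof of Theorem 2.2(ii).** The functions $\psi''(z_s)$ are orthogonal and nonzero, so (A3) holds. The Hessian of $m$ is diagonal, and $m_{jj}=0$ on the faces $z_j\in\{0,1\}$. The bias therefore contributes nothing to (B.6) below, and (B.7) gives
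$$\chi_1(a)=\frac{2\kappa^{q-1}\sum_ja_j}{a_1\cdots a_q}\int_0^\infty(A_0+2A_1+A_2-\kappa)\,dx.$$
The integral is at least $2\Psi>0$, by Lemma B.4.

By symmetry the $a_s^0$ are equal. Hence $\nabla\chi_1(a^0)$ is a positive multiple of $(1-q)(1,\dots,1)^\top$, which is an eigenvector of $J_0$. By (A.3), $\delta^{-1}(a^\circ-a^0)\to-J_0^{-1}\nabla\chi_1(a^0)$, and this vector has positive entries. Finally, $\hat a-a^\circ=O_p(\delta^{q/2})=o_p(\delta)$. ∎

**Proof of Theorem 3.2.** The bounds of Lemma B.2 also apply to the full-sample fit at $x$. So the $\theta$-derivatives of $\delta^{-2}\{\hat g(x)-g(x)\}$ that appear in (B.1), applied to its gradient, have bounded conditional second moments. That gradient is thus $O_p(1)$ uniformly on $\Theta_1$, and we may replace $\hat\theta$ by $\theta^0$.

At $\theta^0$, Lemmas B.2 and B.3 show that the scaled conditional bias tends to $\mathcal B(z,c)$. The scaled conditional variance tends to $\kappa^q\sigma^2T_0(u,u)/(f\,a_1^0\cdots a_q^0)$, because $\int T_0(u,u')^2P_z(du')=T_0(u,u)$. The scaled weights are $O(\delta^2)$, so Lyapunov's theorem applies. ∎

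## B. Lemmas

We repeatedly use the following inequality, obtained by applying the fundamental theorem of calculus in each coordinate:
$$\sup_{[0,1]^j}|F|\le\sum_{\alpha\in\{0,1\}^j}\int|\partial^\alpha F|.\tag{B.1}$$

**Lemma B.1.** *The function $\chi$ has the unique minimizer $\theta^0$, and $\nabla_\tau\chi=0$ at $\tau=0$. The matrix $J$ is block diagonal and positive definite. The $(a,b)$ block of $\Sigma$ is $\mathrm{diag}((1+p)\Sigma_a,0)$, and $\Sigma_a,\Sigma_t,\Sigma_\ell$ are positive definite. If the components of $D$ are independent, $J_\ell$ and $\Sigma_\ell$ are diagonal.*

**Proof.** The fit reproduces affine functions, so $T_\tau T_0=T_0$. Hence
$$\|T_\tau\|^2=1+p+\|T_\tau-T_0\|^2.$$
Suppose that $T_\tau=T_0$, and take $v=E(V|Z=z)$. Then $T_0(u,\cdot)=1$, so the weight function times an affine function of $v'$ equals one. The weight is symmetric about $v$, so both factors are constant, and $\tau=0$.

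At $\tau=0$, use the variables $(a_1^2,\dots,a_q^2,b)$. The bias term is convex, and the variance term has a positive definite Hessian in the first $q$ variables. By (A3), the sum has a positive definite Hessian. It also diverges at infinity and when some $a_s\to0$. This gives uniqueness. Since $\nabla_a\chi(\theta^0)=0$, it also shows that $J_0$ is positive definite.

By (B1), $T_\tau=T_t^V\otimes T_\ell^D$. The squared norm of each factor has zero gradient at the origin, so $J$ is block diagonal.

Let a dot denote the derivative at $\tau=0$ in a direction $(\iota,\iota')\ne0$. Differentiating the normal equations gives $\dot T=M(I-T_0)$, where $M$ has the symmetric kernel
$$M(u,u')=-T_0(u,u')\Big\{\phi_1\sum_s\iota_s(v_s-v_s')^2+\sum_s\iota_s'\mathbf 1(d_s\ne d_s')\Big\}.$$
We claim that $M^\perp=(I-T_0)M(I-T_0)\ne0$. Otherwise $M$ is the sum of two kernels, one affine in $v$ and free of $d$, the other affine in $v'$ and free of $d'$. A mixed difference in $(d_s,d_s')$ then gives $\iota_s'=0$. The part of $M$ that is quadratic in both $v$ and $v'$ must also vanish. That part is $2\phi_1\{v^\top\mathrm{Var}(V|z)^{-1}v'\}\sum_s\iota_sv_sv_s'$, so $\iota=0$. This contradiction proves the claim.

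Thus $\dot T\ne0$, and $J_t$ and $J_\ell$ are positive definite. Also $(I-T_0)\dot{\mathcal Q}(I-T_0)=-2W_a(y)M^\perp\ne0$, so $\Sigma_t$ and $\Sigma_\ell$ are positive definite.

At $\tau=0$ we have $L=0$ and $\mathcal Q=G_aT_0$, which gives the $(a,b)$ block. The Fourier transform of $\nabla_aG_a$ is $2(\widehat W_a-1)\nabla_a\widehat W_a$. Its components are linearly independent, as the second-order expansion of $\widehat W_a$ at the origin shows. So $\Sigma_a$ is positive definite.

Finally, suppose that the $D_s$ are independent. Then $\|T_\ell^D\|^2$ factorizes, so $J_\ell$ is diagonal. The functions $\partial_{\ell_s}L$ and $\partial_{\ell_s}\mathcal Q$ involve $(d,d')$ only through $(d_s,d_s')$, and they have mean zero in these variables. So $\Sigma_\ell$ is diagonal. ∎

For uniform bounds we divide the parameter space into cells.

- Split the range of each $h_s^{-2}$ into $[0,1],[1,4],[4,16],\dots$.
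- For $s\le r$, split the range of $\lambda_s$ into dyadic intervals and one interval at zero of length of order $n^{-2}$.
- Leave the range of the other $\lambda_s$ undivided.

The number of product cells that meet $\Lambda_n$ is at most a power of $\log n$. Each $\bar h_s$, and $\eta$, vary by bounded factors on such a cell. We identify the cell affinely with a unit cube, and fix the normalizing constants $\bar h,H,N,\eta,\omega$ at one of its points.

We treat $\Theta_1$ as one more cell, with coordinates $\theta$. On it we take $\bar h_s=\delta$ for $s\le q$, $\bar h_s=1$ for $s>q$, and $\eta=\delta^2$, so that $N=\delta^{-4}$. Below, $\partial^\alpha$ has order at most three in each cell coordinate. Put
$$\bar K(x,x')=\exp\Big(-c_1\sum_s|x_s^c-x_s'^c|/\bar h_s\Big),\qquad\gamma=(\log n/N)^{1/2}.$$
Let $\bar S(x,x')$ be the kernel of the population fit with respect to the law of $X$. With $X'$ an independent copy of $X$, let
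$$M_n=E\bar B(X)^2+n^{-1}E\{\bar S(X,X')^2\sigma^2(X')\}.$$

**Lemma B.2.** *There are events $\mathcal G_n$ with $P(\mathcal G_n^c)\le n^{-10}$ on which all fits are unique and, uniformly over the cells and $i\ne j$,*
$$|\partial^\alpha S_{ij}|\lesssim\bar K_{ij}/N,\qquad|\partial^\alpha B_i|\lesssim\eta,\qquad\sum_j\bar K_{ij}\lesssim N,\tag{B.2}$$
$$|S_{ij}-n^{-1}\bar S(X_i,X_j)|\lesssim\gamma\bar K_{ij}/N,\qquad|B_i-\bar B(X_i)|\lesssim\gamma\eta,\qquad|\rho_n-M_n|\lesssim\gamma\omega.\tag{B.3}$$
*The variance term of $M_n$ is of exact order $N^{-1}$.*

**Proof.** Let $\pi(x,x')$ be the vector with entries $1$ and $(x_s'^c-x_s^c)/\bar h_s$. Let
$$e(x,x')=m(z',c')-m(z,c)-(z'-z)^\top\nabla m(z,c),$$
and define
$$\varphi_1=K\pi\pi^\top,\qquad\varphi_2=K\pi e/\eta,\qquad\varphi_3=K^2\pi\pi^\top\sigma^2(x'),\qquad\varphi_4=\bar K.$$
By (A2), $|\partial^\alpha\varphi_l|\lesssim\bar K$ if $c_1$ is small. For $\varphi_2$, note that $|e|\lesssim\eta|\pi|^2$ when $c'=c$. When $c'\ne c$, the weight $K$ and its derivatives carry a factor $O(\eta)$.

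Put $F_l(x)=N^{-1}\sum_j\varphi_l(x,X_j)$ and $\bar F_l=EF_l$. The summands are bounded and have second moments $O(H)$. They are Lipschitz in the continuous arguments and the parameters, with constants polynomial in $n$. Apply Bernstein's inequality on a grid of polynomial size. It gives $|F_l-\bar F_l|\lesssim\gamma$ uniformly, outside an event of probability $n^{-10}/2$. Omitting one observation changes $F_l$ by $O(N^{-1})$.

The matrices $\bar F_1$ and $\bar F_3$ are bounded, and their eigenvalues are bounded away from zero. For the lower bound, restrict the expectation to the categorical cell of $x$ and to a box inside the support with vertex $x^c$ and sides $c_0\bar h_s$.

Let $F_{li}$ be $F_l(X_i)$ without observation $i$, and let $e_1$ be the first unit vector. Then
$$S_{ij}=N^{-1}e_1^\top F_{1i}^{-1}\pi_{ij}K_{ij},\qquad B_i=\eta\,e_1^\top F_{1i}^{-1}F_{2i},\qquad\sum_jS_{ij}^2\sigma_j^2=N^{-1}e_1^\top F_{1i}^{-1}F_{3i}F_{1i}^{-1}e_1.$$
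The same formulas with $\bar F_l$ give the population quantities. Since $\gamma\to0$ uniformly, all the claims follow except the last bound in (B.3).

For that bound, note that the population risk at a point is $O(\omega)$, as are its derivatives. By Hoeffding's inequality on a grid, its average over the $X_i$ is uniformly within $O(\gamma\omega)$ of $M_n$, outside an event of probability $n^{-10}/2$. Let $\mathcal G_n$ exclude both exceptional events. ∎

**Lemma B.3.** *Put $\varrho(z)=\eta^{1/2}+\exp\{-c_2\,\mathrm{dist}(z)/\eta^{1/2}\}$, where $\mathrm{dist}(z)$ is the distance to the boundary of $[0,1]^q$. Uniformly for small $\eta$,*
$$\Big|\bar B(x)-\frac{\kappa_2}2\sum_{s\le q}h_s^2m_{ss}-\sum_{s\le r}\lambda_s\Delta_s\Big|\lesssim\eta\varrho(z),\tag{B.4}$$
$$\Big|\bar S(x,x')-\frac{\mathbf 1(c'=c)}{f(z,c)}W_h(z'-z)T_\tau(u,u')\Big|\lesssim\varrho(z)\bar K(x,x')/H,\tag{B.5}$$
*where $W_h$ uses $h_1,\dots,h_q$. Moreover, (A.2) holds.*

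**Proof.** We *freeze* the integrals $\bar F_1,\bar F_2,\bar F_3$ as follows.

- Evaluate the density and $\sigma^2$ at $z$ in place of $z'$.
- In $\bar F_1$ and $\bar F_3$, keep only $c'=c$.
- In $\bar F_2$, replace $e$ by its quadratic Taylor term if $c'=c$, by $m(z,c')-m(z,c)$ if exactly one component differs, and by zero otherwise.

Each integral changes by $O(\eta^{1/2})$. Extending the range of $z'$ to $\mathbb R^q$ costs $O(\varrho(z))$.

In the frozen problem $z'$, $v'$ and $d'$ are independent under the kernel weights. On $\mathbb R^q$, the variable $z'-z$ also has mean zero. The fit therefore has the product kernel displayed in (B.5). By (B1), the law of $u'$ is the same for every $c'$, so the frozen bias is the expression in (B.4).

By (A3) and compactness, that expression has $L^2$ norm $\gtrsim\eta$. Also $E\varrho(Z)^2\lesssim\eta^{1/2}$. Hence $E\bar B^2\asymp\eta^2$ for small $\eta$. Larger $\eta$ are covered by (A4)(i) or excluded by (A4)(ii). Lemma B.2 now gives $\rho_n\asymp\omega$.

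By (B.2), $\partial^\alpha S$ has bounded absolute row and column sums, and its squared Frobenius norm is $O(n/N)$. The same is then true of $\partial^\alpha Q$. The moment conditions give
$$E\{(\partial^\alpha\mathcal N)^2|X_1,\dots,X_n\}\lesssim n\eta^2+n/N=n\omega.$$
By (B.1), the supremum of $|\mathcal N|/(n\omega)$ over a cell has conditional mean $O((n\omega)^{-1/2})=O(\delta^{q/2})$. Summing over the cells proves (A.2). ∎

For $x\ge0$, let $w_x$ be $w$ restricted to $(-x,\infty)$ and normalized to be a density. Let $\mu_x$ and $\varsigma_x^2$ be its mean and variance, and put
$$l_x(y)=\mu_x(\mu_x-y)/\varsigma_x^2,\qquad A_i(x)=\int w_x^2\,l_x^i\,dy\quad(i=0,1,2).$$

**Lemma B.4.** *We have $A_0\ge\kappa$, $A_1\ge0$ and $\Psi:=\int_0^\infty A_1dx>0$. Moreover, (A.3) holds.*

**Proof.** Let $k_x=\int w_xw$ and $k_x'=\int_x^\infty w^2/\int_x^\infty w$. If the last denominator is zero, then $A_0=\kappa$ and $A_1=0$. Otherwise, symmetry and unimodality give $k_x'\le\kappa\le k_x$. Hence $A_0=k_x/\int_{-x}^\infty w\ge\kappa$. Direct calculation gives
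$$A_1(x)=\frac{\mu_x}{\varsigma_x^2(\int_{-x}^\infty w)^2}\int_x^\infty y\,w(y)\{k_x-w(y)\}\,dy.$$
On $(x,\infty)$, $y$ increases and $w$ is nonincreasing. Chebyshev's association inequality gives $\int_x^\infty yw^2\le k_x'\int_x^\infty yw$, with strict inequality at $x=0$. So $A_1\ge0$ and, by continuity, $\Psi>0$.

Next we expand $M_n$ on $\Theta_1$. Extend the density, $\sigma^2$ and $m$ to all $z\in\mathbb R^q$ with bounded derivatives. Substituting $z'=z+\delta y$ gives
$$\delta^{-4}M_n=\int_{[0,1]^q}\mathcal F(z,\Omega_z,\delta)\,dz,\qquad\Omega_z=([0,1]^q-z)/\delta.$$
Here $\mathcal F(z,\Omega,s)$ is the scaled population risk at $z$, integrated over $(c,u)$ against the design density. It is computed from the integrals $\bar F_l$ over $y\in\Omega$, with $z'=z+sy$, $\lambda_j=b_js^2$ for $j\le r$, and $\eta=s^2$. At $s=0$ it is the risk of the frozen problem, so $\int\mathcal F(z,\mathbb R^q,0)dz=\chi$.

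The estimates in Lemma B.3 give
$$|\mathcal F(z,\Omega_z,\delta)-\mathcal F(z,\Omega_z,0)|\lesssim\delta,\qquad|\mathcal F(z,\Omega_z,0)-\mathcal F(z,\mathbb R^q,0)|\lesssim e^{-c_2\mathrm{dist}(z)/\delta}.$$
They also hold after applying $\partial^\alpha$, which acts only on the weights.

By (A1) and (B1), $\mathcal F(z,\mathbb R^q,s)$ is differentiable at $s=0$. It is even in $s$, by the substitution $y\to-y$. For interior $z$, replacing $\Omega_z$ by $\mathbb R^q$ has exponentially small cost, so the first difference is $o(\delta)$. By dominated convergence its integral is $o(\delta)$.

For the second difference, partition the cube by nearest face and rescale the distance to that face by $\delta$. Dominated convergence shows that $\delta^{-1}(\delta^{-4}M_n-\chi)$ converges pointwise to
$$\chi_1=\sum_{j=1}^q\sum_\pm a_j\int_{E_j^\pm}\int_0^\infty\big[\mathcal F(z,\{\pm y_j>-a_jx\},0)-\mathcal F(z,\mathbb R^q,0)\big]\,dx\,dz,\tag{B.6}$$
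where $E_j^+=\{z_j=0\}$ and $E_j^-=\{z_j=1\}$. The third derivatives of the sequence are bounded, so the convergence holds in $C^2(\Theta_1)$.

By (B.3), $|\tilde R_n-\delta^{-4}M_n|\lesssim\gamma=\delta^2(\log n)^{1/2}$. Both functions have bounded third derivatives. Take second-order one-sided difference formulas with step $\gamma^{1/3}$. They show that the gradients differ by $O(\gamma^{2/3})=o(\delta)$ and the Hessians by $O(\gamma^{1/3})$. This proves (A.3), except for the value of $\nabla_t\chi_1$.

On a half-space the frozen weights are still a product. In the standardized normal coordinate and $v'$, the fit has kernel $w_x(T_t^V+l_x\bar T_t)$, where $\bar T_t$ is the local constant kernel for $V$. The frozen bias is therefore free of $\tau$. The variance part of $\mathcal F$ is
$$\frac{\kappa^{q-1}}{a_1\cdots a_q}\sum_c\sigma^2\|T_\ell^D\|^2\big\{A_0\|T_t^V\|^2+2A_1\langle T_t^V,\bar T_t\rangle+A_2\|\bar T_t\|^2\big\}.\tag{B.7}$$
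The squared norms have zero gradient at the origin. With $v$ centred at its conditional mean, at $t=0$ we have
$$\partial_{t_s}\bar T_t=\phi_1\{2v_sv_s'-v_s'^2+\mathrm{Var}(V_s|z)\}.$$
Since $\bar T_0=1$ and $\langle T_t^V,1\rangle=1$, it follows that $\partial_{t_s}\langle T_t^V,\bar T_t\rangle=2\phi_1\mathrm{Var}(V_s|z)$ at $t=0$. Substitution in (B.6) gives (3.1). ∎

**Lemma B.5.** *Relation (A.4) holds.*

**Proof.** The risk $r_i=B_i^2+\sum_jS_{ij}^2\sigma_j^2$ depends on the $D$'s only through the weights $(K_{ij})_{j\ne i}$. It is homogeneous of degree zero in these weights. At $\ell=0$ the weights are free of the $D$'s, and
$$\partial_{\ell_s}r_i=-\sum_{j\ne i}\mathbf 1(D_{js}\ne D_{is})\,K_{ij}\,\partial r_i/\partial K_{ij}.$$
Averaging over the $D$'s replaces all the indicators by one constant. The sum is then zero by Euler's identity.

Let $\mathcal G_n'\supset\mathcal G_n$ be the event that the sample of $(Z,C,V)$ can be completed, by some values of the $D$'s, to a design in $\mathcal G_n$. Then $E(\mathbf 1_{\mathcal G_n'}\partial_{\ell_s}\rho_n)=0$ at $\ell=0$. At $\ell=0$ neither $F_{1i}$ nor $\bar K$ involves the $D$'s, so $\delta^{-4}\partial_{\ell_s}\rho_n$ is bounded on $\mathcal G_n'$. Finally, $P(\mathcal G_n'\setminus\mathcal G_n)\le n^{-10}$. ∎

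**Lemma B.6.** *Relation (A.5) holds.*

**Proof.** By (A.1),
$$\mathcal Z_n=\delta^{q/2}\mathcal N+\delta^{-q/2}(\delta^{-4}\rho_n-\tilde R_n).$$
The first term is $O_p(1)$ in $C^2(\Theta_1)$, by (B.1) and the variance bound in Lemma B.3.

*The design term.* Let $\Xi=\delta^{-4}\mathbf 1_{\mathcal G_n}\partial^\alpha\rho_n$, which is bounded. Take two designs in $\mathcal G_n$ that differ only in observation $j$, with values $x$ and $x'$. For $i\ne j$, the $F_{li}$ and their derivatives change by
$$O\big(N^{-1}\{\bar K(X_i,x)+\bar K(X_i,x')\}\big).$$
So does $\delta^{-4}\partial^\alpha r_i$, which is a polynomial in these bounded quantities and $F_{1i}^{-1}$. The changes sum to $O(1)$, and term $j$ changes by $O(1)$. Hence $\Xi$ changes by $O(n^{-1})$.

The inequality of Efron and Stein (1981) bounds $\mathrm{Var}\,\Xi$ by half the sum of the mean squared changes from resampling one observation. Thus $\mathrm{Var}\,\Xi\lesssim n^{-1}+nP(\mathcal G_n^c)\lesssim n^{-1}$. By (B.1), the second term of $\mathcal Z_n$ is $O_p(\delta^{-q/2}n^{-1/2})=O_p(\delta^2)$ in $C^2(\Theta_1)$.

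*Approximation of the coefficients.* For $i\ne j$, put
$$\tilde Q_{ij}=\delta^4\,\mathbf 1(C_i=C_j)\,\mathcal Q\big((Z_j-Z_i)/\delta,U_i,U_j\big)/f(Z_i,C_i),$$
with $\mathcal Q$ evaluated at $z=Z_i$. We claim that, for each $\theta\in\Theta_1$,
$$\delta^q\sum_{i\ne j}(Q_{ij}-\tilde Q_{ij})^2=o_p(1),\qquad\delta^q\sum_j\big[2\{(S-I)^\top B\}_j-\delta^2L(X_j)\big]^2=o_p(1).\tag{B.8}$$

Let $\tilde S_{ij}$ be $n^{-1}$ times the product kernel in (B.5), with $\tilde S_{ii}=0$. By (B.3)–(B.5),
$$|S_{ij}-\tilde S_{ij}|\lesssim\{\varrho(Z_i)+\gamma\}\bar K_{ij}/N,\qquad|B_i-\delta^2\mathcal B(X_i)|\lesssim\{\varrho(Z_i)+\gamma\}\delta^2.$$
The matrix $(\bar K_{ij}/N)$ has bounded operator norm, and $E\varrho(Z)^2\to0$. So in (B.8) we may replace $S$ by $\tilde S$ and $B_i$ by $\delta^2\mathcal B(X_i)$. The Lipschitz dependence of $f$ and $T_\tau$ on $z$ then handles $\tilde S+\tilde S^\top$.

Given $(X_i,X_j)$, the entry $(\tilde S^\top\tilde S)_{ij}$ is a sum of independent terms. As $\bar K_{li}\bar K_{lj}\le\bar K_{ij}$, its variance is $O(N^{-3}\bar K_{ij})$. Its mean is the convolution term of $\tilde Q_{ij}$, up to $O(\varrho(Z_i)\bar K_{ij}^{1/2}/N)$. Likewise, given $X_j$, the sum $\sum_i\tilde S_{ij}\mathcal B(X_i)$ has variance $O(N^{-1})$ and mean $\mathcal B(X_j)(T_\tau^*1)(U_j)+O(\varrho(Z_j))$. Summing the squared errors proves (B.8).

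The arrays in (B.8) have second $\theta$-derivatives bounded in the same norms. Taking difference quotients shows that (B.8) also holds for their first derivatives at $\theta^0$.

*The limit.* Fix a direction $\iota$, and now let a dot denote the derivative at $\theta^0$ in that direction. Since $|\dot Q_{jj}|\lesssim N^{-1}$, the diagonal part of $\delta^{q/2}\dot{\mathcal N}$ has conditional variance $O(\delta^4)$. The remainder has the form
$$\sum_j\alpha_j\varepsilon_j+\sum_{i\ne j}\alpha_{ij}\varepsilon_i\varepsilon_j,$$
with $(\alpha_{ij})$ symmetric. By (B.2), $\alpha_j^2+\sum_i\alpha_{ij}^2\lesssim n^{-1}$, and $(\alpha_{ij})$ has operator norm $O(\delta^{q/2})$.

Its conditional variance is $\sum_j\alpha_j^2\sigma_j^2+2\sum_{i\ne j}\alpha_{ij}^2\sigma_i^2\sigma_j^2$. By the differentiated (B.8), this equals, up to $o_p(1)$, a sample mean plus a U-statistic with kernel $O(\delta^{-q}\bar K)$. Their variances are $O(n^{-1}+n^{-2}\delta^{-q})$, and their total mean tends to $\iota^\top\Sigma\iota$.

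We finish with Lindeberg's replacement method, conditionally on the design. Replace the $\varepsilon_j$, one at a time, by independent $N(0,\sigma_j^2)$ variables. The statistic is affine in each $\varepsilon_j$, with a coefficient whose fourth moment is $O(n^{-2})$. Its characteristic function at a fixed argument therefore changes by $O(n\cdot n^{-3/2})$ in total.

After diagonalization, the Gaussian version is $\sum_j\{\alpha_j'\nu_j+\alpha_j''(\nu_j^2-1)\}$, where the $\nu_j$ are independent standard normal and $\max_j|\alpha_j''|\to0$. Its variance tends to $\iota^\top\Sigma\iota$, so its characteristic function tends to that of $N(0,\iota^\top\Sigma\iota)$. The Cramér–Wold device completes the proof. ∎
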